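# A Short Proof of the MDL Generalization Bound for Representation Learning via Random Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sefidgaran, Zaidi and Krasnowski (2025a) bound the Jensen–Shannon divergence between the training and test errors of an encoder-decoder classifier by the minimum description length (MDL) of its latent variables. We give a short, self-contained proof of this bound, with the same constants, for every number of classes and every sample size $n\ge10$. The proof compares the given train-test split with a uniformly random split. The comparison costs the logarithm of a permutation p-value, which averages at most one nat. A single inequality then yields both the in-expectation bound and the tail bound. The argument also avoids a moment inequality of the original proof, which we show to be false.

## 1 Introduction

Many generalization guarantees express the principle that a learner cannot overfit if its output says little about which samples it was trained on. The principle has compression-based (Blum and Langford, 2003), information-theoretic (Xu and Raginsky, 2017; Steinke and Zakynthinou, 2020) and PAC-Bayes (Maurer, 2004; Catoni, 2007) forms.

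For encoder-decoder models, Sefidgaran et al. (2023) measured complexity by the relative entropy $\mathrm{MDL}(\mathbf Q)$ between the law of the latent variables and a prior $\mathbf Q$, and obtained a bound of order $\sqrt{\mathrm{MDL}(\mathbf Q)/n}$. The main theorem of Sefidgaran et al. (2025a) has leading term $\mathrm{MDL}(\mathbf Q)/n$ instead. Its difficulty is that $\mathbf Q$ is invariant only under permutations that preserve the labels. The original proof, the only one we know of, reorders the two datasets, builds two nested random permutations, compares them through a four-case lemma, and imports a moment bound from the 2023 paper.

**Contributions.**

- We prove the theorem from one lemma, which says that a split at least as balanced in its labels as the given one is, up to a symmetry of the prior, close to the given one. The only outside tools are Stirling's formula and textbook properties of entropy.
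- We obtain the tail bound from the same inequality. The proof also shows that the term $\log n$ can be lowered to $(\frac12+o(1))\log n$, and the factor $\frac12$ is optimal.
- We give counterexamples to the moment inequality on which the original proof ends (Appendix A). The theorem stands, and the proof below repairs it.

Several ingredients come from earlier work. The observation that the residual term $h_C$ pays for moving errors between the two datasets is due to Sefidgaran et al. (2025a, Lemma 1). Uniform splits and hypergeometric estimates are standard in transductive learning (Derbeko et al., 2004; Bégin et al., 2014), and our use of Stirling's formula follows Maurer (2004) and Bégin et al. (2014). The validity of permutation p-values is classical (Lehmann and Romano, 2005), as is the bound on a discrete entropy by a variance (Massey, 1988).

Among later works, Futami and Fujisawa (2025) and Sefidgaran et al. (2025b) extend latent-variable bounds to reconstruction, regression and multiple views. Dong et al. (2025) and Lu et al. (2026) bound binary Jensen–Shannon divergences by conditional mutual information. These are different statements from the one proved here.

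**Notations.** We write $[n]=\{1,\dots,n\}$, $H$ for entropy and $D_{KL}$ for relative entropy. All logarithms are natural. Dividing by $\log2$ gives the same theorems in bits, the unit in which Sefidgaran et al. (2025a) define binary entropy. The two sides of each bound must use the same unit (Appendix A).

## 2 Problem setup

**Data.** The training set $S=(X_i,Y_i)_{i\le n}$ and the test set $S'=(X_i,Y_i)_{n<i\le2n}$ consist of $2n$ i.i.d. samples with labels in $[C]$. Their empirical label distributions are $\hat p_{\mathbf Y}$ and $\hat p_{\mathbf Y'}$, and we put
$$\varepsilon=\tfrac12\|\hat p_{\mathbf Y}-\hat p_{\mathbf Y'}\|_1 .$$

**Encoder-decoder model.** A possibly randomized algorithm maps $S$ to a model $W=(W_e,W_d)$, with $S'$ independent of $(S,W)$. Given $(S,S',W)$, and independently for each $i\in[2n]$, the encoder draws $U_i\sim P_{U|X_i,W_e}$ and the decoder draws $\hat Y_i\sim P_{\hat Y|U_i,W_d}$.

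**Risks.** Let $A$ and $B$ be the numbers of errors $\hat Y_i\ne Y_i$ on $S$ and on $S'$. The empirical risks $\hat{\mathcal L}(S,W)$ and $\hat{\mathcal L}(S',W)$ are the conditional means of $A/n$ and $B/n$ given $(S,S',W)$.

**Symmetric prior.** The prior may depend on both datasets and on the encoder.

**Definition 1.** A conditional law $\mathbf Q(U^{2n}\mid S,S',W_e)$ is *symmetric* if it is unchanged when the $U_i$ are permuted by any $\pi$ with $Y_{\pi(i)}=Y_i$ for all $i\in[2n]$.

For such a prior, put
$$D=D_{KL}\Big(\bigotimes_{i\in[2n]}P_{U|X_i,W_e}\,\Big\|\,\mathbf Q\Big),\qquad \mathrm{MDL}(\mathbf Q)=\mathbb E[D].$$

## 3 Generalization bounds

### 3.1 In-expectation bound

Let $h_b(x)=-x\log x-(1-x)\log(1-x)$. For $0\le a\le b\le1$, define
$$h_D(a,b)=2h_b\Big(\frac{a+b}2\Big)-h_b(a)-h_b(b),$$
$$h_C(a,b;\varepsilon)=\max_{0\le t\le\min(\varepsilon,(b-a)/2)}\big\{h_b(a+t)-h_b(a)+h_b(b-t)-h_b(b)\big\},$$
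and extend both functions symmetrically in $(a,b)$.

**Theorem 1** (Sefidgaran et al., 2025a, Theorem 1). *For every $C$, every learning algorithm, every symmetric prior $\mathbf Q$ and every $n\ge10$,*
$$\mathbb E\Big[h_D\Big(\frac Bn,\frac An\Big)\Big]\le\frac{\mathrm{MDL}(\mathbf Q)+\log n}{n}+\mathbb E\Big[h_C\Big(\frac An,\frac Bn;\varepsilon\Big)\Big].$$

The proof is in Appendix B.1. The quantity to be bounded is
$$G=n\,h_D(B/n,A/n)-n\,h_C(A/n,B/n;\varepsilon).$$
It is the least value of $nh_D$ reachable by moving at most $n\varepsilon$ errors from one dataset to the other. Let $F$ be the fraction of the splits of the $2n$ samples into two halves whose label imbalance is at most $\varepsilon$. A symmetry of the prior brings any such split within $n\varepsilon$ exchanges of the given split. Hence the mean of $e^G$ under the prior is at most $1/F$ times the mean of $e^{nh_D}$ under a uniform split. The latter is a hypergeometric sum in which the labels play no role. Since $F$ is a p-value, $\mathbb E\log(1/F)\le1$.

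With Stirling's formula, this proves the theorem for $n\ge450$. Two finer estimates extend it to $n\ge10$.

### 3.2 Tail bound

**Theorem 2** (Sefidgaran et al., 2025a, Theorem 2). *In the setting of Theorem 1, let $\delta\in(0,1)$. With probability at least $1-\delta$ over $(S,S',W)$,*
$$h_D\big(\hat{\mathcal L}(S',W),\hat{\mathcal L}(S,W)\big)\le\frac{D+\log(n/\delta)}n+\mathbb E\Big[h_C\Big(\frac An,\frac Bn;\varepsilon\Big)\,\Big|\,S,S',W\Big].$$

Appendix B.2 deduces this from the inequality that proves Theorem 1.

# Appendices

Appendix A gives three examples concerning the original argument and the constants. Appendix B contains the proofs and does not depend on Appendix A.

## A Limits of the moment argument

Sefidgaran et al. (2025a, Appendix G.1) reduce Theorem 1 to the claim that $e^G$ has mean at most $n$ when the latent variables are drawn from the prior. They argue this for each fixed label vector, using independent swaps of positions $i$ and $n+i$. In the examples below, each latent variable is a label, the decoder outputs it, and $\varepsilon=0$.

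1. **The claim fails for fixed labels.** Suppose $Y_i=Y_{n+i}=i$ for $i\in[n]$. Let the prior put one error in each pair $\{i,n+i\}$, at a position chosen by an independent fair coin. With probability $2^{1-n}$ all errors lie in one dataset, and then $e^G=4^n$. So the mean of $e^G$ is at least $2^{n+1}$.

2. **It also fails after averaging over labels.** Let the label be almost surely constant, and let the prior put errors on a uniformly random set of $n$ positions. The mean of $e^G$ is at least $2\cdot4^n/\binom{2n}n$, which exceeds $11$ at $n=10$. This is why Step 4 below uses the independence of the errors under the encoder.

3. **The constant and the units.** Keep the labels and prior of example 2. Take atomless features and an encoder that is correct exactly on the training features. Then $A=0$, $B=n$ and $\mathrm{MDL}(\mathbf Q)=\log\binom{2n}n$. So $\log n$ cannot be replaced by anything below $\log\big(4^n/\binom{2n}n\big)\ge\frac12\log(\pi n)$. Measuring $h_D$ in bits and the right side in nats would give the false inequality $2\le2\log2+(\log n)/n$.

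## B Proofs

### B.1 Proof of Theorem 1

Fix $(S,S',W)$ with $D<\infty$. Let $P$ be the law of the $2n$ error indicators. Let $Q$ be their law when the latent variables are drawn from $\mathbf Q$ and passed to the same decoder. Then $P$ is a product law, $Q$ is invariant under label-preserving permutations, and $D_{KL}(P\|Q)\le D$ by data processing. Put $K=A+B$ and $r=n\varepsilon$.

**Step 1: the residual term.** Let $g_k(x)=nh_D(x/n,(k-x)/n)$ for $x,k-x\in[0,n]$. By the definition of $h_C$, $G$ is the minimum of $g_K$ over the points between $A$ and $K/2$ that lie within $r$ of $A$. The function $g_k$ is convex and symmetric about $k/2$, where it vanishes. Therefore
$$G=\min_{|x-A|\le r}g_K(x).\tag{1}$$

**Step 2: comparison with a uniform split.** A *split* is an $n$-element set $T\subset[2n]$. Let $N_c$ and $n_c(T)$ count the samples with label $c$ in $[2n]$ and in $T$. The imbalance of $T$ is
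$$r(T)=\sum_c\big|n_c(T)-N_c/2\big|,$$
so that $r([n])=r$. Let $F>0$ be the fraction of splits with $r(T)\le r$. If there are $k$ errors in all, a uniform split contains $j$ of them with probability
$$p_k(j)=\frac{\binom kj\binom{2n-k}{n-j}}{\binom{2n}n}=\frac{\binom nj\binom n{k-j}}{\binom{2n}k}.$$
The next lemma is proved in Appendix B.3.

**Lemma 1.** *(i) If $Q(K=k)>0$, then for every function $\psi\ge0$ on the support of $p_k$,*
$$\mathbb E_Q\Big[\min_{|j-A|\le r}\psi(j)\,\Big|\,K=k\Big]\le\frac1F\sum_jp_k(j)\psi(j).$$
*(ii) Over the draw of the labels, $\mathbb P(F\le\delta)\le\delta$ for all $\delta>0$, and $\mathbb E\log(1/F)\le\mathbb P(r\ge2)$.*

We will prove that
$$\mathbb E_P[G]\le D+\log(n/F)-\mathbf 1_{\{r\ge2\}}.\tag{2}$$
This is trivial when $D=\infty$. Averaging (2) over $(S,S',W)$ and using Lemma 1(ii) gives Theorem 1.

**Step 3: change of measure.** Data processing and the chain rule give $D\ge\mathbb E_P\log\frac{P(A|K)}{Q(A|K)}$. With Jensen's inequality,
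$$\mathbb E_P[G]-D\le\mathbb E_P\log\frac{Q(A|K)\,e^G}{P(A|K)}\le\log\max_k\mathbb E_Q\big[e^G\mid K=k\big].\tag{3}$$

Stirling's formula states that $m!=\sqrt{2\pi m}\,(m/e)^me^{\theta_m}$ with $\frac1{12m+1}<\theta_m<\frac1{12m}$ (Robbins, 1955). Put $\beta_m(j)=\binom mje^{-mh_b(j/m)}$. Then $\beta_m(0)=\beta_m(m)=1$, and for $0<j<m$,
$$\frac{e^{-1/(12z)}}{\sqrt{2\pi z}}\le\beta_m(j)\le\frac1{\sqrt{2\pi z}},\qquad\text{where }\ \frac1z=\frac1j+\frac1{m-j}.\tag{4}$$
For $m=2n$ we have $z\in[\frac12,\frac n2]$, and the lower bound decreases on this interval. So $1/\beta_{2n}(k)\le\sqrt{\pi n}\,e^{1/(6n)}\le\kappa$, where $\kappa=1.81\sqrt n$. It follows that
$$p_k(j)\,e^{g_k(j)}=\frac{\beta_n(j)\beta_n(k-j)}{\beta_{2n}(k)}\le\kappa\,\beta_n(j)\beta_n(k-j).\tag{5}$$

By Cauchy–Schwarz and (4), the sum of (5) over $j$ is at most $\kappa\sum_j\beta_n(j)^2\le M_n$, where $M_n=\kappa\big(2+(1+\log n)/\pi\big)$. Thus (1), (3) and Lemma 1(i) with $\psi=e^{g_k}$ give
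$$\mathbb E_P[G]\le D+\log(M_n/F).$$
For $n\ge450$ we have $eM_n\le n$, which proves (2) in that range. Averaging also gives Theorem 1 with $\log(eM_n)=(\frac12+o(1))\log n$ in place of $\log n$.

**Step 4: the constant for all $n\ge10$.** We use (5) more carefully, according to whether the integer $r$ is zero.

*Case $r=0$.* Here $G=g_K(A)$, and Lemma 1(i) gives $Q(j|k)\le p_k(j)/F$. By (5) and the first inequality in (3),
$$\mathbb E_P[G]-D\le\log(\kappa/F)+\mathbb E_P\log\big(\beta_n(A)\beta_n(B)\big)+H_P(A|K).\tag{6}$$
We bound the last two terms through $V=\mathrm{Var}_PA+\mathrm{Var}_PB=\mathrm{Var}_P(A-B)$.

Let $z(j)=j(n-j)/n$. For $0<j<n$ we have $z(j)\in[0.9,n/4]$, and $\log(2\pi z)/z$ decreases on this interval. So (4) gives
$$-\log\beta_n(j)\ge\frac{2\log(\pi n/2)}n\,z(j)\ge\frac5n\,z(j),$$
which also holds for $j=0,n$. As $A$ is a sum of $n$ independent Bernoulli variables, $\mathrm{Var}_PA\le z(\mathbb E_PA)$. Hence $\mathbb E_Pz(A)=z(\mathbb E_PA)-\mathrm{Var}_P(A)/n\ge0.9\,\mathrm{Var}_PA$, and likewise for $B$. The middle term of (6) is therefore at most $-9V/(2n)$.

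Let $\xi$ be independent and uniform on $[0,1]$. Then $H_P(A|K)$ equals the differential entropy of $(A-B)/2+\xi$ given $K$. Conditioning does not increase entropy, and a Gaussian maximizes it for a given variance. Using also $\log(ex)\le x$ at $x=(9V+3)/n$, we get
$$H_P(A|K)\le\frac12\log\Big(2\pi e\Big(\frac V4+\frac1{12}\Big)\Big)\le\frac12\log\frac{\pi n}{18}+\frac{9V+3}{2n}.$$
The terms in $V$ cancel. Since $1.81\sqrt{\pi/18}\,e^{3/20}<0.88$, the right side of (6) is at most $\log(n/F)$, which is (2).

*Case $r\ge1$.* Put $s=\min(r,2)$. By (3), it suffices to show that $F\,\mathbb E_Q[e^G\mid K=k]\le ne^{1-s}$. Exchanging errors with correct predictions leaves $G$ unchanged, so assume $k\le n$. If $k\le2s$, then $G=0$ by (1) and the bound holds. So let $k>2s$.

Let $j^*$ be the point of $[s,k-s]$ nearest to $j$. Since $0\le A\le k$ and $s\le r$, the condition $|j-A|\le r$ implies $|j^*-A|\le r$. By (1) and Lemma 1(i),
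$$F\,\mathbb E_Q[e^G\mid K=k]\le\sum_{j=0}^kp_k(j)\,e^{g_k(j^*)}.\tag{7}$$
For $0<j<k\le n$, (4), (5) and the AM–GM inequality give
$$p_k(j)e^{g_k(j)}\le\frac\kappa{4\pi}\Big(\frac1j+\frac1{n-j}+\frac1{k-j}+\frac1{n-k+j}\Big)\le\frac\kappa{2\pi}\Big(\frac1j+\frac1{k-j}\Big).$$
For $j<s$ we have $p_k(j)/p_k(s)\le\binom kj/\binom ks$, because $\binom{2n-k}{n-j}$ increases for $j\le k/2$. So the terms of (7) with $j\ne j^*$, on both sides together, sum to at most $\kappa/\pi$ times
$$\frac k{s(k-s)}\sum_{j<s}\frac{\binom kj}{\binom ks}\le\frac s{k-1}.$$
Indeed, the left side equals $\frac1{k-1}$ for $s=1$. For $s=2$ it equals $\frac{k+1}{(k-1)(k-2)}$, and then $k\ge5$. Thus (7) is at most
$$\frac\kappa\pi\Big(\sum_{j=s}^{k-s}\frac1j+\frac s{k-1}\Big)=\frac\kappa\pi\,(u_k+2-s),\qquad u_k=\frac1{k-1}+\sum_{j=2}^{k-1}\frac1j.$$
We have $u_{10}<1.95<\frac58\sqrt{10}$ and $0\le u_{m+1}-u_m\le\frac1{m+1}$ for $m\ge2$. For $m\ge10$, moreover, $\frac1{m+1}\le\frac58(\sqrt{m+1}-\sqrt m)$. Hence $u_k\le u_n\le\frac58\sqrt n$. For $s=2$, (7) is therefore at most $0.361\,n<n/e$. For $s=1$ it is at most $0.722\,n<n$. This proves (2), and with it Theorem 1. ∎

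### B.2 Proof of Theorem 2

By Lemma 1(ii), $F>\delta$ with probability at least $1-\delta$. On this event, (2) gives $\mathbb E_P[G]\le D+\log(n/\delta)$. The function $h_D(a,b)$ is the sum of the relative entropies of $\mathrm{Bern}(a)$ and $\mathrm{Bern}(b)$ to their average, so it is jointly convex. Jensen's inequality gives
$$h_D\big(\hat{\mathcal L}(S',W),\hat{\mathcal L}(S,W)\big)\le\mathbb E_P\,h_D(B/n,A/n),$$
and the theorem follows from the definition of $G$. ∎

### B.3 Proof of Lemma 1

(i) Write $A_T$ for the number of errors in a split $T$, and suppose $r(T)\le r$. Choose a split $T'$ with the same label counts as $T$ such that, within each class, one of $T'$ and $[n]$ contains the other. Then
$$|T'\,\triangle\,[n]|=\sum_c\big|n_c(T)-n_c([n])\big|\le r(T)+r\le2r.$$
The two sets have the same size, so each has at most $r$ elements outside the other. Hence $|A_{T'}-A|\le r$. A label-preserving permutation maps $T$ to $T'$, so $(A_T,K)$ and $(A_{T'},K)$ have the same law under $Q$. Therefore
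$$\mathbf 1_{\{r(T)\le r\}}\;\mathbb E_Q\Big[\min_{|j-A|\le r}\psi(j)\,\Big|\,K=k\Big]\le\mathbb E_Q\big[\psi(A_T)\mid K=k\big].$$
Since $\psi\ge0$, this inequality holds for the remaining splits too. Averaging over a uniform $T$ proves (i).

(ii) Condition on the totals $(N_c)$, which determine the law of $r(T)$ for a uniform split $T$. The labels are exchangeable, so $r$ has this same law, and $F$ is its distribution function evaluated at $r$. Hence $\mathbb P(F\le\delta)\le\delta$.

Let $r_0$ be the least possible value of $r$, and let $F_0=\mathbb P(r=r_0)$. As $F\ge F_0$,
$$\mathbb E\log\frac1F=\int_{F_0}^1\mathbb P(F\le\delta)\,\frac{d\delta}\delta\le1-F_0=\mathbb P(r>r_0).$$
Finally, $r=\sum_c\max\big(2n_c([n])-N_c,\,0\big)$ is an integer. If $r_0=0$, then every $N_c$ is even, and so is $r$. Thus $r>r_0$ always implies $r\ge2$. Averaging over the totals proves (ii). ∎
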